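\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\prob}{\mathcal{P}}
\newenvironment{pf}[1][Proof]{\par\smallskip\textit{#1:}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Two-Cut Proof of a Max-Flow Min-Cut Theorem\\ for Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seeking a simple reason for the concentration of capacity in random networks, we give a short proof of the max-flow min-cut theorem of Costa and Barros. The theorem concerns networks in which the links across each cut are independent and have mean capacity at least $\lambda$ on average. The original proof adds up tail bounds for cuts of every size. We show instead that, except with exponentially small probability, the minimum cut is within $16/\lambda$ of the cut around the source or the cut around the terminal. Concentration of these two cuts then gives the lower bound, with the original error exponent. The printed statement omits conditions that its proof uses. We state them, and show by example that none can simply be dropped.
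\end{abstract}

\section{Introduction}
\label{sec:intro}

How much information a network can carry is largely a question about its cuts. For one source and one sink, the maximum flow equals the capacity of a minimum cut~\cite{FF}. For one source and several terminals, network coding achieves the smallest of the minimum cuts between the source and the individual terminals~\cite{ACLY}. When the links are random, this \emph{capacity} is the minimum of exponentially many dependent random variables, and one wants to know how far it can stray from $c_{\min}$, the smallest expected value of a cut.

Ramamoorthy, Shi and Wesel~\cite{RSW} proved concentration bounds for independent and identically distributed links. Costa and Barros~\cite{CB} adapted their method to links that have different probabilities and are independent only within each cut. For $n$ nodes, $\alpha$ terminals and link probabilities at least $\lambda$, they place the capacity within a factor $1\pm\epsilon$ of $c_{\min}$ with probability $1-O(\alpha/n^{2d})$, where $\epsilon^2=d\ln(n-2)/(\lambda^2(n-2))<1$ and $d>1$. Most of their proof goes into balancing the number of cuts of each size against the tail bound for that size. This paper shows that the balancing can be avoided. Its contributions are these:
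\begin{itemize}
\item \emph{A Reduction to Two Cuts:} Suppose that there are $N$ relays, and that the links across each cut are independent with average mean at least $\lambda$. With probability at least $1-e^{-2N}$, the minimum cut for a given terminal is then within $16/\lambda$ of the smaller of the cuts around the source and around that terminal. The only count needed is that there are $2^N$ cuts.
\item \emph{A Short Proof of the Capacity Bounds:} An additive loss of $16/\lambda$ changes Hoeffding's bound by only a bounded factor. The theorem of~\cite{CB} follows under the hypotheses used in its original proof, and the restriction $d>1$ is no longer needed.
\item \emph{The Role of the Hypotheses:} Read literally, the statement in~\cite{CB} is false. It allows arbitrarily many links of probability zero, it computes $c_{\min}$ from one terminal, and its error term presumes $n-2$ relays. We give a counterexample for each point.
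\end{itemize}

The idea that the bottleneck of a random network lies next to the source or the sink is old. It goes back at least to Grimmett and Welsh~\cite{GW}, Grimmett and Suen~\cite{GS}, and Karp, Motwani and Nisan~\cite{KMN}, and it is also the message of~\cite{RSW} and of Casse and M\'edard~\cite{CM}. Treating small and large vertex sets separately is standard in the study of random graphs, and our tail estimates are those of Chernoff~\cite{Ch} and Hoeffding~\cite{Ho}. What we add is the choice of a dividing size of order $1/\lambda$. Above it the crudest union bound suffices, below it no union bound is needed, and the error exponent of~\cite{CB} is preserved.

Section~\ref{sec:main} contains the model, the theorem and the complete proof. Section~\ref{sec:examples} gives the counterexamples to the literal statement, and Section~\ref{sec:conclusions} offers some closing comments.

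\section{Main Result}
\label{sec:main}

Let $V$ be a set of $n\geq4$ nodes, containing a source $s$ and a set $T\subseteq V\setminus\{s\}$ of $\alpha\geq1$ terminals. The link from $i$ to $j$ has a random capacity $C_{ij}\in[0,1]$, and links may be directed or undirected. In a random graph with unit capacities, $C_{ij}\in\{0,1\}$ and $E(C_{ij})$ is the probability that the link is present.

Each terminal $t$ has a set $R_t\subseteq V\setminus\{s,t\}$ of $N\geq1$ relays. If every node other than $s$ and $t$ may relay, then $N=n-2$, which is the value used in the proof of~\cite[Theorem~1]{CB}. If terminals may not relay, as in~\cite[Definition~1]{CB}, then $N=n-1-\alpha$. We cover both conventions. As in~\cite{CB}, a direct link from $s$ to $t$ is not counted.

\begin{definition}
An \emph{$s$-$t$-cut} is specified by a set $X\subseteq R_t$. With $\overline X=R_t\setminus X$, its capacity is
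\begin{equation}
\label{eq:cut}
C_t(X)=\sum_{i\in\overline X}C_{si}+\sum_{j\in X}\sum_{i\in\overline X}C_{ji}+\sum_{j\in X}C_{jt},
\end{equation}
a sum of $m(X)=N+|X|\,|\overline X|$ terms. We set
\[
C_{s;t}=\min_{X}C_t(X),\qquad C_{s;T}=\min_{t\in T}C_{s;t},\qquad c_{\min}=\min_{t\in T}\min_X E(C_t(X)).
\]
\end{definition}

\begin{definition}
The network has the \emph{independence-in-cut} property~\cite{CB} if, for each $t$ and $X$, the terms of \eqref{eq:cut} are mutually independent. For $0<\lambda\leq1$, it has \emph{density at least $\lambda$} if
\begin{equation}
\label{eq:dense}
E(C_t(X))\geq\lambda\, m(X)\qquad\text{for all $t$ and $X$}.
\end{equation}
\end{definition}

Condition \eqref{eq:dense} holds whenever every link is present with probability at least $\lambda$, and $\lambda$ may depend on $n$. It is exactly the inequality marked (a) in the proof of~\cite[Lemma~2]{CB}, on which the lower bound of that paper rests.

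Earlier proofs control every cut relative to its own mean. The argument of~\cite{CB}, which follows~\cite{RSW}, bounds the failure probability by $\sum_x\binom Nx e^{-2\epsilon^2\lambda^2(N+x(N-x))}$. It splits this sum in half, linearizes the exponent, applies the binomial theorem, and compares the outcome with a geometric series that converges only for $d>1$. Karger's sampling theorem~\cite{Ka}, used for small worlds in~\cite{CB06}, assumes independent links and relies on a theorem that counts near-minimum cuts. The brief argument for a geometric model in~\cite[Theorem~9]{AKMK} applies a tail bound for a fixed cut to the minimizing cut. Since that cut is random, the step does not replace the union bound. In the proof below, the lower bound uses concentration around the mean for only two cuts per terminal.

\begin{theorem}
\label{th:main}
Suppose that the network has the independence-in-cut property and density at least $\lambda$. Let $0<\epsilon\leq1$ and $\eta=e^{-2\epsilon^2\lambda^2N}$. Then
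\begin{align}
\prob\big(C_{s;T}\leq(1-\epsilon)c_{\min}\big)&\leq 3e^{64\epsilon}\alpha\eta,\label{eq:lower}\\
\prob\big(C_{s;T}\geq(1+\epsilon)c_{\min}\big)&\leq\eta.\label{eq:upper}
\end{align}
In particular, let $N=n-2$ and $\epsilon=\sqrt{\frac{d\ln(n-2)}{\lambda^2(n-2)}}$ with $0<d\leq\frac{\lambda^2(n-2)}{\ln(n-2)}$. Then
\begin{align*}
C_{s;T}&>(1-\epsilon)c_{\min}\quad\text{with probability }1-O(\alpha/n^{2d}),\\
C_{s;T}&<(1+\epsilon)c_{\min}\quad\text{with probability }1-O(1/n^{2d}),
\end{align*}
and the implied constants are absolute.
\end{theorem}

Two lemmas prepare the proof. The first is Hoeffding's classical inequality, written so as to show the cost of an additive shift $r$. We include its standard proof.

\begin{lemma}[Hoeffding~\cite{Ho}]
\label{le:hoeffding}
Let $S$ be a sum of $m$ independent random variables with values in $[0,1]$. For $\delta>0$, $r\geq0$ and either choice of sign,
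\[
\prob\big(\pm(S-E(S))\geq\delta m-r\big)\leq e^{4\delta r-2\delta^2m}.
\]
\end{lemma}

\begin{pf}
For a summand $Y$, let $\varphi(\theta)=\ln E(e^{\theta(Y-E(Y))})$. Then $\varphi(0)=\varphi'(0)=0$, and $\varphi''(\theta)\leq1/4$ because it is the variance of a tilted distribution on $[0,1]$. Hence $\varphi(\theta)\leq\theta^2/8$, and so $E(e^{\pm4\delta(S-E(S))})\leq e^{2\delta^2m}$. Markov's inequality gives the bound $e^{2\delta^2m-4\delta(\delta m-r)}$.
\end{pf}

The second lemma is the reduction to two cuts. For a fixed terminal $t$, the cuts around the source and around the terminal have capacities
\[
D_s=C_t(\emptyset)=\sum_{i\in R_t}C_{si},\qquad D_t=C_t(R_t)=\sum_{j\in R_t}C_{jt}.
\]

\begin{lemma}
\label{le:two}
Under the hypotheses of Theorem~\ref{th:main}, fix $t\in T$. With probability at least $1-e^{-2N}$,
\begin{equation}
\label{eq:two}
C_{s;t}\geq\min\{D_s,D_t\}-16/\lambda.
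\end{equation}
\end{lemma}

\begin{pf}
Take a cut $C=C_t(X)$ and let $k=\min\{|X|,|\overline X|\}$. The first sum in \eqref{eq:cut} is at least $D_s-|X|$, and the last is at least $D_t-|\overline X|$. Thus $C\geq\min\{D_s,D_t\}-k$ always, which settles all cuts with $k\leq16/\lambda$.

If $k>16/\lambda$, then \eqref{eq:dense} gives $E(C)\geq\lambda kN/2\geq8N$. Each term $Y$ of $C$ satisfies $2^{-Y}\leq1-Y/2$ by convexity, so $E(2^{-Y})\leq e^{-E(Y)/2}$. By Markov's inequality and independence-in-cut,
\[
\prob(C\leq N)\leq2^NE(2^{-C})\leq2^Ne^{-E(C)/2}\leq2^Ne^{-4N}.
\]
There are at most $2^N$ such cuts. Hence, except with probability $4^Ne^{-4N}\leq e^{-2N}$, all of them exceed $N$, and $N\geq D_s$.
\end{pf}

It remains to combine the two lemmas.

\begin{pf}[Proof of Theorem~\ref{th:main}]
A fixed cut $C$ has $m\geq N$ terms and $E(C)\geq\lambda m$. Lemma~\ref{le:hoeffding} with $\delta=\epsilon\lambda$ therefore gives
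\begin{equation}
\label{eq:one}
\prob\big(\pm(C-E(C))\geq\epsilon E(C)-r\big)\leq e^{4\epsilon\lambda r}\eta .
\end{equation}
To obtain \eqref{eq:upper}, apply \eqref{eq:one} with $r=0$ to a cut $C$ of mean $c_{\min}$, and use $C_{s;T}\leq C$.

For \eqref{eq:lower}, fix $t$ and suppose that $C_{s;t}\leq(1-\epsilon)c_{\min}$. Then either \eqref{eq:two} fails, or one of the two cuts $D\in\{D_s,D_t\}$ satisfies
\[
D\leq(1-\epsilon)c_{\min}+16/\lambda\leq(1-\epsilon)E(D)+16/\lambda .
\]
By Lemma~\ref{le:two} and by \eqref{eq:one} with $r=16/\lambda$, these events have total probability at most $e^{-2N}+2e^{64\epsilon}\eta$. As $e^{-2N}\leq\eta$, summing over the $\alpha$ terminals proves \eqref{eq:lower}.

Finally, for the stated choice of $N$ and $\epsilon$ we have $\epsilon\leq1$ and
\[
\eta=(n-2)^{-2d}\leq e^{4d/(n-2)}\,n^{-2d}\leq e^{4/\ln2}\,n^{-2d},
\]
which gives the last two assertions.
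\end{pf}

\begin{remark}
\label{re:relay}
If terminals may not relay, then $N=(n-2)-(\alpha-1)$, and the same choice of $\epsilon$ gives $\eta=e^{2\epsilon^2\lambda^2(\alpha-1)}(n-2)^{-2d}$. The bounds $O(\alpha/n^{2d})$ and $O(1/n^{2d})$ thus hold under this convention too, provided that $\epsilon^2\lambda^2(\alpha-1)$ is bounded. This covers any bounded number of terminals for all admissible $d$, and $\alpha=O(n/\ln n)$ for fixed $d$.
\end{remark}

\begin{remark}
We have not optimized the factor $3e^{64\epsilon}$. It is bounded uniformly in all parameters and tends to $3$ as $\epsilon\to0$, but it is very large when $\epsilon$ is near $1$. The corresponding factor in the proof of~\cite{CB} is $2/(1-N^{1-d})$. That factor is smaller for fixed $d>1$ and large $N$, but it is unbounded as $d\downarrow1$.
\end{remark}

\section{Networks Outside the Scope of the Theorem}
\label{sec:examples}

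The hypotheses of Theorem~\ref{th:main} differ from the printed statement of~\cite[Theorem~1]{CB} in three places. In each we follow what the proof in~\cite{CB} uses, and in each the literal lower bound is false. In all three examples the links are independent and of unit capacity, and the smallest positive link probability is $1/2$. We take $\lambda=1/2$, fix $d>1$ and let $n\to\infty$, so that $\epsilon\to0$.

\subsection{Links of Probability Zero}

In~\cite{CB}, $\lambda$ is defined as the smallest \emph{positive} link probability, which does not imply \eqref{eq:dense}. Take one terminal $t$. Join each relay to $s$ with probability $1/2$ and to $t$ with probability $1/2$, and include no other links. Every cut has mean $N/2$, so $c_{\min}=N/2$. However,
\[
C_{s;t}=\sum_{i\in R_t}\min\{C_{si},C_{it}\}
\]
is binomial with mean $N/4$. The inequality $C_{s;t}>(1-\epsilon)c_{\min}$ therefore fails with probability tending to one.

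\subsection{Unequal Terminals}

In~\cite{CB}, $c_{\min}$ is defined through the cuts of the first terminal $t_1$, and is then used as a lower bound for the expected cuts of every terminal. When that use is valid, the definition agrees with ours. To see that it need not be, take two terminals. Let each link at $t_2$ be present with probability $1/2$, and let all other links be present surely. Each of the $n-3$ nodes outside $\{s,t_1,t_2\}$ contributes a sure link to every $s$-$t_1$-cut, so these cuts all have mean at least $n-3$. Yet $C_{s;T}\leq D_{t_2}$, which is binomial with mean at most $(n-2)/2$. The literal lower bound again fails with probability tending to one.

The literal upper bound is unaffected. Restricting the minimum to $t_1$ can only increase $c_{\min}$, so that bound follows from \eqref{eq:upper}.

\subsection{Few Relays}

If terminals may not relay, some restriction on $\alpha$, such as the one in Remark~\ref{re:relay}, is needed. Take $\alpha=n-2$, so that there is a single relay, and let every link have probability $1/2$. Then $c_{\min}=1/2$, and $C_{s;T}=0$ with probability at least $1/2$, whereas $\alpha/n^{2d}\to0$.

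\section{Conclusions}
\label{sec:conclusions}

For networks with the independence-in-cut property and density at least $\lambda$, we obtained the capacity bounds of~\cite{CB} without summing over cut sizes. A cut with at most $16/\lambda$ relays on one side keeps almost all the links of the source or of the terminal. Every other cut has so large a mean that, except with probability $e^{-2N}$ per terminal, none of them is minimal. The polynomial term in the error bound thus comes entirely from the links at the source and at the terminals.

\end{document}
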